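\documentclass[preprint]{elsarticle}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newdefinition{definition}{Definition}
\newdefinition{example}{Example}
\newproof{proof}{Proof}

\newcommand{\ud}{\mathsf{ud}}
\newcommand{\fd}{\mathsf{fd}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}
\begin{frontmatter}
\title{On the proportion of codes with finite delay among uniquely decodable
codes with code word lengths $a$ and $2a$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For $n\geq 2$ and a sequence $L$ of $m$ natural numbers, let $UD_n(L)$ be the
set of uniquely decodable codes over $n$ letters with code word lengths $L$,
and let $FD_n(L)$ consist of those which have finite delay. Woryna determined
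when these two sets coincide. We show that they can be far apart: for every
$n$ there are explicit, arbitrarily long sequences $L$, each with only two
values $a$ and $2a$, such that $|UD_n(L)|/|FD_n(L)|\geq c\,m^{1/3}$. For these
sequences, almost every uniquely decodable code has infinite delay in both
reading directions. We also prove that $|UD_n(L)|/|FD_n(L)|\leq c'm^{1/3}$ for
every sequence with values $a$ and $2a$ which satisfies Kraft's inequality.
The positive constants $c$ and $c'$ are absolute.
\end{abstract}
\end{frontmatter}

\section{Preliminaries and the main results}

Fix an alphabet $X$ of size $n\geq 2$. As in \cite{W1}, a {\it code} is a
finite sequence $C=(w_1,\ldots,w_m)$ of words over $X$. It is {\it uniquely
decodable} if different sequences of indices $(i_1,\ldots,i_l)$ always give
different products $w_{i_1}\ldots w_{i_l}$, and it is a {\it prefix code} if
$w_i$ is never a prefix of $w_j$ for $i\neq j$. The {\it reverse} $C^R$ is
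obtained by writing each code word backwards. Reversal preserves unique
decodability.

A uniquely decodable code has {\it finite delay} if the first code word of a
message can always be recognized from a bounded number of initial letters.
Equivalently, no infinite word has two factorizations into code words with
different first factors (\cite[Section~6.1.2]{Lo}, see also \cite{W1}).
Otherwise the code has {\it infinite delay}.

\begin{example}
The code $C=(0,01,11,20,22)$ is uniquely decodable, as Lemma~\ref{walks} below
shows. The factorizations $0|11|11|\ldots$ and $01|11|11|\ldots$ of the word
$01^\infty$ show that it has infinite delay. The word $02^\infty$ shows the
same for $C^R$.
\end{example}

For a sequence $L=(a_1,\ldots,a_m)$ of natural numbers, let
$$
PR_n(L)\subseteq FD_n(L)\subseteq UD_n(L)
$$
be the sets of prefix codes, of codes with finite delay and of uniquely
decodable codes such that $|w_i|=a_i$ for all $i$. By the Kraft--McMillan
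theorem (\cite{Mc}), each of them is non-empty exactly when
$\sum_i n^{-a_i}\leq 1$. We write $r_a$ for the number of elements of $L$
equal to $a$.

These sets were compared by Woryna \cite{W1}. Assuming that they are non-empty,
he gave a lower bound for $|UD_n(L)|/|PR_n(L)|$, and he proved that
$FD_n(L)=UD_n(L)$ if and only if $m\leq 2$ or $L$ is a rearrangement of
$(a,\ldots,a,a')$ with $a\mid a'$. The first result was developed in
\cite{W2,W3}. In particular, by \cite[Theorem~3]{W2}, the quotient
$|UD_n(L)|/|PR_n(L)|$ can grow exponentially with $m$. However, the non-prefix
codes constructed in that proof all have finite delay. A classical source of
codes with infinite delay is Sch\"utzenberger's theorem (\cite{Sch}), which
gives $FD_n(L)=PR_n(L)$ whenever $\sum_i n^{-a_i}=1$. We know of no earlier
result which decides whether the quotient $|UD_n(L)|/|FD_n(L)|$ is bounded.

We show that it is unbounded over every alphabet. It suffices to use two code
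word lengths $a$ and $2a$, a case in which the quotient equals $1$ as long as
there is only one long code word.

\begin{theorem}\label{lower}
For every real $\gamma>0$ there are constants $c_\gamma>0$ and $N_\gamma$ with
the following property. Let $n\geq 2$, $a\geq 1$ and $N:=n^a\geq N_\gamma$, and
let $L$ be a sequence of length $m=r_a+r_{2a}$ with
\begin{equation}\label{seq}
r_a=\left\lfloor\frac{\gamma-1+e^{-\gamma}}{\gamma+1}\,N\right\rfloor,\qquad
r_{2a}=\left\lfloor\frac{2\gamma+1}{\gamma+1}\,N-N^{2/3}\right\rfloor.
\end{equation}
Then $UD_n(L)$ is non-empty and
$$
\frac{|UD_n(L)|}{|FD_n(L)|}\geq c_\gamma\,m^{1/3}.
$$
\end{theorem}

For instance, $\gamma=1$ gives $r_a=\lfloor N/(2e)\rfloor$ and
$r_{2a}=\lfloor 3N/2-N^{2/3}\rfloor$. As $\gamma$ varies, the limit of $r_a/N$
takes every value in $(0,1)$. The second result says that, with these two code
word lengths, the exponent $1/3$ cannot be increased.

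\begin{theorem}\label{upper}
There is an absolute constant $c'$ such that for all $n\geq 2$, $a\geq 1$ and
every sequence $L$ of length $m$ with values in $\{a,2a\}$ and with
$UD_n(L)\neq\emptyset$, we have
$$
\frac{|UD_n(L)|}{|FD_n(L)|}\leq c'm^{1/3}.
$$
Moreover, this quotient is at most $12$ unless $n^a/2<r_{2a}<16n^a$.
\end{theorem}

The two theorems have the following consequence.

\begin{corollary}
Fix $n\geq 2$.
\begin{itemize}
\item[(i)] For the sequences (\ref{seq}) with $\gamma$ fixed and $a\to\infty$,
the proportion of codes $C\in UD_n(L)$ such that $C$ or $C^R$ has finite delay
is $\Theta(m^{-1/3})$.
\item[(ii)] The supremum of $|UD_n(L)|/|FD_n(L)|$ over all $a$ and all
sequences $L$ of length at most $m$ with values in $\{a,2a\}$ and
$UD_n(L)\neq\emptyset$ is $\Theta(m^{1/3})$ as $m\to\infty$.
\end{itemize}
\end{corollary}

For (i), note that reversal permutes $UD_n(L)$. For the lower bound in (ii),
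take $\gamma=1$ and the largest $a$ with $2n^a\leq m$. We do not know whether
the bound $O(m^{1/3})$ holds for arbitrary sequences $L$.

For the proofs, we regard the long code words as the edges of a directed graph.
In Section~\ref{s2} we express the number of codes with finite delay, in two
different ways, through the probability that a random digraph is acyclic.
Section~\ref{s3} estimates the terms of these formulae, and Section~\ref{s4}
contains the proofs of the theorems. Informally, the numbers (\ref{seq}) are
chosen so that the random digraph is close to the point at which a giant
strongly connected component appears. The term $N^{2/3}$ keeps the fluctuations
of its size small enough for it to stay there.

We write $f\lesssim g$ for $f=O(g)$, and $f\asymp g$ if
$f\lesssim g\lesssim f$. We put $z_+:=\max(z,0)$. All logarithms are natural.

\section{The digraph of a code with code word lengths $a$ and $2a$}\label{s2}

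For constant $L$ we have $FD_n(L)=UD_n(L)$. So, from now on, $L$ has exactly
the two values $a$ and $2a$, and we put
$$
N:=n^a,\qquad k:=r_a\geq 1,\qquad r:=r_{2a}\geq 1,\qquad b:=N-k.
$$
We assume Kraft's inequality, which reads $r\leq Nb$.

We treat $Y:=X^a$ as a new alphabet. In an injective code, the short code words
form a $k$-element set $A\subseteq Y$, and the long ones form an $r$-element
set $G\subseteq Y\times Y$. We view $G$ as a digraph on $Y$. Loops are allowed
and count as cycles, and every walk has at least one edge. We write $G[Z]$ for
the subgraph induced on $Z\subseteq Y$. Part (i) of the next lemma is the form
which the Sardinas--Patterson test (\cite{SP}) takes for such codes.

\begin{lemma}\label{walks}
\begin{itemize}
\item[(i)] The code is uniquely decodable if and only if $G$ has no walk from
$A$ to $A$.
\item[(ii)] If it is uniquely decodable, then it has finite delay if and only
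if no infinite walk in $G$ starts in $A$.
\end{itemize}
\end{lemma}
\begin{proof}
Suppose that a finite or infinite word $v_0v_1\ldots$ over $Y$ has two
factorizations with different first factors. These factors are $v_0\in A$ and
$v_0v_1\in G$. Thus the following holds for $j=1$: the sequence
$v_0,\ldots,v_j$ is a walk, one factorization has a cut after $v_{j-1}$, and the
other has a cut after $v_j$. In this situation, the next factor of the former
is $v_j\in A$ or $v_jv_{j+1}\in G$. In the second case we have the same
situation for $j+1$. Hence either we find a walk from $A$ to $A$, or the word
is infinite and is itself a walk.

Conversely, a walk $v_0,v_1,\ldots$ which starts in $A$, and which is infinite
or ends in $A$, gives the two factorizations $v_0|v_1v_2|v_3v_4|\ldots$ and
$v_0v_1|v_2v_3|\ldots$. In the finite case, one of them ends with a short code
word.\qed
\end{proof}

Each pair $(A,G)$ comes from $k!\,r!$ codes, and all choices of $A$ are
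equivalent under permutations of $Y$. We therefore fix $A$ and put
$B:=Y\setminus A$, so that $|B|=b$. Let $\ud$ and $\fd$ be the numbers of
$r$-edge digraphs which give, respectively, uniquely decodable codes and codes
with finite delay. We apply these two terms to the digraphs as well. Then
$$
|UD_n(L)|/|FD_n(L)|=\ud/\fd.
$$

\begin{definition}
A {\it marked digraph} is a pair $(G,T)$, where $G$ is an $r$-edge digraph on
$Y$ and $T\subseteq B$, such that a vertex $v\in Y$ has an edge into $A\cup T$
if and only if $v\in T$. We write $U:=B\setminus T$, $t:=|T|$ and $u:=b-t$.
\end{definition}

\begin{lemma}\label{marks}
The map $(G,T)\mapsto G$ restricts to bijections
\begin{itemize}
\item[(i)] from the marked digraphs in which every vertex of $T$ has a walk to
$A$, onto the uniquely decodable digraphs;
\item[(ii)] from the marked digraphs with $G[U]$ acyclic, onto the digraphs
with finite delay;
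\item[(iii)] from the marked digraphs with $G[T]$ acyclic, onto the digraphs
which have finite delay after all their edges are reversed.
\end{itemize}
\end{lemma}
\begin{proof}
In a marked digraph, every edge which starts in $A\cup U$ ends in $U$. Hence
$G$ is uniquely decodable, and $T$ contains the set $T_{\min}$ of all vertices
which have a walk to $A$. The condition in (i) thus says that $T=T_{\min}$.
Conversely, if $G$ is uniquely decodable, then $T_{\min}\subseteq B$ and
$(G,T_{\min})$ is a marked digraph. This proves (i).

Let $T_{\max}$ consist of $T_{\min}$ and of the starting points of infinite
walks. From a vertex of $T$ we can follow edges into $A\cup T$ until we reach
$A$, or forever. So $T\subseteq T_{\max}$. If $G[U]$ is acyclic, then no vertex
of $A\cup U$ lies in $T_{\max}$. Hence $T=T_{\max}$ and $G$ has finite delay.
Conversely, if $G$ has finite delay, then $T_{\max}\subseteq B$, the pair
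$(G,T_{\max})$ is a marked digraph, and all cycles lie in $T_{\max}$. This
proves (ii).

If $G[T]$ is acyclic, then the above procedure always reaches $A$, so
$T=T_{\min}$. By Lemma~\ref{walks}, the reversal of $G$ has finite delay exactly
when $G$ is uniquely decodable and $G[T_{\min}]$ is acyclic. Thus (iii) follows
from (i).\qed
\end{proof}

Let $W_t$ be the number of marked digraphs with $|T|=t$, and let
$W:=\sum_{t=0}^bW_t$. Among those counted by $W_t$, let $\alpha_t$ be the
proportion with $G[U]$ acyclic, and $\beta_t$ the proportion with $G[T]$
acyclic. Statements about $\alpha_t$ and $\beta_t$ always refer to those $t$
for which $W_t>0$. Since reversing all edges is a bijection, Lemma~\ref{marks}
gives
\begin{equation}\label{main}
\ud\leq W,\qquad \fd=\sum_tW_t\alpha_t=\sum_tW_t\beta_t.
\end{equation}

For a given $T$, the digraph $G$ is easy to describe. Its edges are taken from
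$Y\times U$ and from the $t$ {\it blocks} $\{v\}\times(A\cup T)$, $v\in T$. The
only condition is that $G$ meets every block. The number of available pairs is
\begin{equation}\label{M}
M_t:=Nu+t(k+t)=Nb-tu\geq\tfrac34Nb.
\end{equation}
We denote by $\xi_U$ the number of edges in $Y\times U$, and by $\xi_T$ the
number of edges in the blocks.

\section{The estimates for the numbers $\alpha_t$, $\beta_t$ and $W_t$}\label{s3}

\subsection{The probability that a random digraph is acyclic}

Precise asymptotics for the probability that a binomial random digraph is
acyclic were found by Dovgal, de Panafieu, Ralaivaosaona, Rasendrahasina and
Wagner \cite{D}. In particular, they showed that it has order $s^{-1/3}$ for
$s$ vertices and edge probability $1/s$. We need only the two inequalities
below, for which we give direct proofs. The second proof uses the orthogonal
expansion of a characteristic polynomial, a tool known from the theory of
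random matrices (see \cite{BCG}).

\begin{lemma}\label{acyc}
Let $H$ be a random digraph on $s\geq 1$ vertices, with $|H|$ edges.
\begin{itemize}
\item[(i)] If the distribution of $H$ is invariant under permuting the entries
of any single row of its adjacency matrix, then
$\Prob(H\mbox{ is acyclic})\geq 1-\E|H|/s$.
\item[(ii)] If each of the $s^2$ edges is present independently with
probability $p$, then $\Prob(H\mbox{ is acyclic})\leq(1-sp)_++2s^{-1/3}$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) We use induction on $s$, the case $s=1$ being clear. Conditioning on the
out-degrees preserves the invariance, and the bound is linear in $\E|H|$. So we
may assume that the out-degrees are fixed, and that their sum $j$ is smaller
than $s$. Then some vertex $v$ has out-degree zero, and $H$ is acyclic exactly
when $H-v$ is. The digraph $H-v$ has the invariance property, and on average it
has $j(s-1)/s$ edges. By induction, it is acyclic with probability at least
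$1-j/s$.

(ii) Suppose first that $\varepsilon:=1-sp\geq s^{-1/3}$. Let $P$ be the
adjacency matrix of $H$. If $H$ is acyclic, then $P$ is nilpotent and
$\det(I-P)=1$. Hence the probability is at most $\E\det(I-P)^2$.

Write $I-P=Q-Z$, where $Q:=I-\E P$. The entries of $Z$ are independent, with
mean zero and variance at most $p$. Expand the determinant as a polynomial in
these entries. A monomial of degree $j$ is given by $j$ rows, $j$ columns and
one of the $j!$ bijections between them. Its coefficient is, up to sign, the
complementary minor of $Q$, and different monomials are orthogonal. By the
Cauchy--Binet formula, the squares of the minors of order $s-j$ add up to the
elementary symmetric function of degree $s-j$ of the eigenvalues
$\varepsilon^2,1,\ldots,1$ of $QQ^{\top}$. Therefore
\begin{align*}
\E\det(I-P)^2
&\leq\sum_{j=0}^sj!\,p^j
  \left(\binom{s-1}{j-1}+\varepsilon^2\binom{s-1}{j}\right)\\
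&\leq\sum_{j\geq 0}(1-\varepsilon)^j\left(\frac js+\varepsilon^2\right)
 \leq\frac{1}{s\varepsilon^2}+\varepsilon\leq s^{-1/3}+\varepsilon.
\end{align*}
The probability of being acyclic does not increase with $p$, so for all larger
values of $p$ it is at most $2s^{-1/3}$.\qed
\end{proof}

\subsection{The elementary bounds}

Fix a set $T$ of size $t$, and choose $G$ uniformly at random so that $(G,T)$
is a marked digraph. We denote the corresponding expectation by $\E_t$. This
distribution is invariant under the permutations of the set $Y\times U$, and
under the permutations of any one block. Hence Lemma~\ref{acyc}(i) applies to
$G[U]$ and to $G[T]$. Their expected numbers of edges are $u\,\E_t\xi_U/N$ and
$t\,\E_t\xi_T/(k+t)$, so
\begin{equation}\label{ab}
\alpha_t\geq 1-\frac{\E_t\xi_U}{N},\qquad
\beta_t\geq 1-\frac{\E_t\xi_T}{k+t}.
\end{equation}
(If $U$ or $T$ is empty, the corresponding inequality is trivial.)

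\begin{lemma}\label{elem}
\begin{itemize}
\item[(i)] $\ud\geq kW/N$.
\item[(ii)] $\alpha_t\geq 1-(r-t)/N$ and $\alpha_t\geq 1-ur/M_t$.
\item[(iii)] If $t<b$, then $\beta_t\geq k/(k+t)-tr/M_t$.
\item[(iv)] $W_t\leq\binom bt\binom{M_t}{r}\min\{1,(k+t)r/M_t\}^t$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Let $t\geq 1$, and select in each block one of the edges of $G$ uniformly
at random. The selected edges which end in $T$ form a digraph on $T$ with
$t^2/(k+t)$ edges on average. By Lemma~\ref{acyc}(i), it is acyclic with
probability at least $k/(k+t)\geq k/N$. If it is acyclic, then every vertex of
$T$ has a walk to $A$. For $t=0$ this last condition is void. Now apply
Lemma~\ref{marks}(i).

(ii) The first bound follows from (\ref{ab}) and $\xi_T\geq t$. For the second,
let $u\geq 1$, let $w\in Y\times U$, and let $w'$ lie in a block. If $G$
contains $w$ but not $w'$, then replacing $w$ by $w'$ gives another marked
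digraph. Hence no available pair is less likely to be an edge than $w$, and so
$w\in G$ with probability at most $r/M_t$. Thus $\E_t\xi_U\leq Nur/M_t$.

(iii) If $w\notin G$, and $w'$ is an edge but not the only edge in its block,
then we may replace $w'$ by $w$. Therefore the probability that $w'$ is an edge
and is not alone in its block is at most the probability that $w\in G$. This
gives $\E_t\xi_T\leq t+t(k+t)r/M_t$, and we apply (\ref{ab}).

(iv) Clearly $W_t\leq\binom bt\binom{M_t}{r}$. If we first choose one edge in
each block, we see that the number of digraphs for a given $T$ is also at most
$(k+t)^t\binom{M_t-t}{r-t}\leq((k+t)r/M_t)^t\binom{M_t}{r}$.\qed
\end{proof}

\subsection{The order of magnitude of $W_t$}

Here we use the standard device of releasing the number of edges. Let
$\theta>0$ and $p:=1-e^{-\theta}$. For a fixed $T$, include each of the $M_t$
available pairs independently with probability $p$, and condition on meeting
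every block. In the rest of the paper, $\Prob$ and $\E$ refer to this
distribution. The variables $\xi_U$ and $\xi_T$ are now independent. Given that
$\xi:=\xi_U+\xi_T$ equals $r$, we recover the uniform distribution used above.

A digraph with $j$ edges has probability proportional to $(e^\theta-1)^j$, and
the sum of these weights is $(e^{\theta(k+t)}-1)^te^{\theta Nu}$. Consequently
\begin{equation}\label{W}
W_t=\omega_t\,e^{\Psi(t,\theta)}\,\Prob(\xi=r),
\end{equation}
where $\omega_t:=\binom bt t^tu^u/b^b$ and
$$
\Psi(t,\theta):=\log\frac{b^b}{t^tu^u}+t\log(e^{\theta(k+t)}-1)
+\theta Nu-r\log(e^\theta-1).
$$
We always have $\omega_t\leq 1$, and Stirling's formula gives
$\omega_t\asymp\sqrt{b/(tu)}$ for $0<t<b$.

We now allow real $t\in[0,b]$, still with $u=b-t$, and we put
$$
\mu:=\theta(k+t),\qquad x:=\theta u,\qquad y:=\frac{\theta t}{1-e^{-\mu}},
\qquad\chi:=1-\frac{\mu}{e^\mu-1},
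$$
$$
S:=Nx+(k+t)y,\qquad\bar\xi:=\frac{p}{\theta}\,S,\qquad h(z):=z-1-\log z\geq 0.
$$
Note that $\theta N=\mu+x$ and
\begin{equation}\label{mu}
\max(1,\mu)<\frac{\mu}{1-e^{-\mu}}=\mu+1-\chi<1+\mu.
\end{equation}
In particular, $0<\chi<\min(1,\mu)$ and
\begin{equation}\label{y}
\frac{t}{k+t}\leq y\leq\frac{t}{k+t}+\theta t.
\end{equation}
For $0<t<b$, direct differentiation gives
\begin{align}
\partial_t\Psi&=h(y)-h(x),&
\partial_\theta\Psi&=(\bar\xi-r)/p,\label{dPsi}\\
\partial_t\log y&=\frac{k}{t(k+t)}+\frac{\chi}{k+t},&
\theta\,\partial_\theta\log y&=\chi,\label{dy}\\
\partial_tS&=1-x+\chi(y-1),&
\theta\,\partial_\theta S&=Nx+\chi(k+t)y.\label{dS}
\end{align}

We can also write $\bar\xi=pNu+tf$, where $f:=(k+t)p/(1-(1-p)^{k+t})$. The
denominator of $f$ is concave in $p$ and vanishes at $p=0$, so $f$ is
non-decreasing in $p$. This denominator lies between $(k+t)p/(1+(k+t)p)$ and
$\min(1,(k+t)p)$. Hence $\max(1,(k+t)p)\leq f\leq 1+(k+t)p$, and
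\begin{equation}\label{mean}
\max(pM_t,\;pNu+t)\leq\bar\xi\leq pM_t+t.
\end{equation}

For integer $t$, the number $\zeta$ of edges in one block has mean $f$. Thus
$\E\xi=\bar\xi$, $\E\xi_U\leq Nx$ and $\E\xi_T\leq(k+t)y$. Since
$\E\zeta(\zeta-1)\leq(k+t)pf$, we also have
$$
\Var\zeta\leq(k+t)pf+f-f^2=(k+t)p-(f-1)(f-(k+t)p)\leq(k+t)p,
$$
and so $\Var\xi_T\leq pt(k+t)$.

\begin{lemma}\label{local}
Let $K\geq 1$, and let $b$ be sufficiently large in terms of $K$. Let $t$ be an
integer such that $u\geq b/K$, and suppose that $1/K\leq\theta b\leq K$ and
$|\bar\xi-r|\leq\sqrt N$. Then, with constants depending only on $K$,
$$
\Prob(\xi=r)\asymp N^{-1/2},\qquad
\alpha_t\geq 1-x-O(b^{-1/2}),\qquad
\beta_t\geq 1-y-O(b^{-1/2}).
$$
\end{lemma}
\begin{proof}
The variable $\xi_U$ is binomial, with variance $Nup(1-p)\asymp N$. By the
local de Moivre--Laplace theorem, $\Prob(\xi_U=j)\lesssim N^{-1/2}$ for all
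$j$, and $\Prob(\xi_U=j)\gtrsim N^{-1/2}$ for integers $j=\E\xi_U+O(\sqrt N)$.
Since $\Var\xi_T=O(N)$, Chebyshev's inequality gives
$\xi_T=\E\xi_T+O(\sqrt N)$ with probability at least $1/2$. The first claim
follows by independence. It implies that
$$
\Prob(\xi_T=j\mid\xi=r)=
\frac{\Prob(\xi_T=j)\,\Prob(\xi_U=r-j)}{\Prob(\xi=r)}\lesssim\Prob(\xi_T=j)
$$
for every $j$. Hence $|\E_t\xi_T-\E\xi_T|\lesssim\sqrt{pt(k+t)}$. The right
side is both $O((k+t)b^{-1/2})$ and $O(\sqrt N)$. Therefore
$$
\E_t\xi_T\leq(k+t)\big(y+O(b^{-1/2})\big),\qquad
\E_t\xi_U=r-\E_t\xi_T\leq Nx+O(\sqrt N).
$$
It remains to apply (\ref{ab}) and $N\geq b$.\qed
\end{proof}

\section{The proofs of the theorems}\label{s4}

{\renewcommand{\thetheorem}{\ref{lower}}
\begin{theorem}
For every $\gamma>0$ there are $c_\gamma>0$ and $N_\gamma$ such that, for
$N=n^a\geq N_\gamma$, the sequence $L$ given by (\ref{seq}) satisfies
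$UD_n(L)\neq\emptyset$ and $|UD_n(L)|/|FD_n(L)|\geq c_\gamma m^{1/3}$.
\end{theorem}
\addtocounter{theorem}{-1}}
\begin{proof}
In this proof, the constants depend only on $\gamma$, the number $N$ is large,
and $\eta:=N^{-1/3}$. We have $k=\lfloor\kappa N\rfloor$, where
$\kappa:=(\gamma-1+e^{-\gamma})/(\gamma+1)\in(0,1)$. Thus $k$, $b$, $r$ and $m$
all have order $N$, and Kraft's inequality $r\leq Nb$ holds.

{\it The choice of $\theta$.} Consider the functions
$$
D(\nu):=\frac{\nu-1+e^{-\nu}}{\kappa},\qquad
R(\nu):=D(\nu)-\nu+\frac{\nu}{D(\nu)}.
$$
We have $D(\gamma)=\gamma+1$ and $R(\gamma)=(2\gamma+1)/(\gamma+1)$. Since $D$
is convex and $D(0)=0$, we get $D'(\gamma)\geq D(\gamma)/\gamma>1$. Hence
$$
R'(\gamma)=(D'(\gamma)-1)\left(1-\frac{\gamma}{(\gamma+1)^2}\right)
+\frac{1}{(\gamma+1)^2}>0.
$$
Put
$$
\nu:=\gamma-\frac{\eta}{R'(\gamma)},\qquad
\theta:=\frac{\nu-1+e^{-\nu}}{k},\qquad
t_0:=\frac{1-e^{-\nu}}{\theta}.
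$$
We keep this $\theta$ fixed, and regard $x$, $y$, $S$ and $\Psi$ as functions
of $t$. We have $\theta N=D(\nu)+O(1/N)$ and $\theta(k+t_0)=\nu$. By Taylor's
formula,
\begin{align*}
y(t_0)&=1,\\
x(t_0)&=D(\nu)-\nu+O(1/N)=1-2\delta
  \quad\mbox{for some positive }\delta\asymp\eta,\\
S(t_0)&=NR(\nu)+O(1)=r+O(N^{1/3}).
\end{align*}
In particular, both $t_0$ and $b-t_0$ are positive and of order $N$.

{\it The maximum of $\Psi$.} By (\ref{dy}), the function $y$ is increasing, so
$\partial_t(y-x)\geq\theta$. Since $y-x$ is negative at $0$ and equals
$2\delta$ at $t_0$, it has a unique zero $t_*$, and
$0<t_0-t_*\leq 2\delta/\theta=O(N^{2/3})$. Next, we have
$$
x+y=\theta b+\frac{\theta t}{e^\mu-1},\qquad
\partial_t\log\frac{\theta t}{e^\mu-1}=\frac{1-y}{t}.
$$
Hence $x+y$ is largest at $t_0$, that is, $x+y\leq 2-2\delta$ on the whole of
$[0,b]$. The logarithmic mean does not exceed the arithmetic mean, so for
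$0<t<b$, $t\neq t_*$, we obtain from (\ref{dPsi})
$$
\frac{\partial_t\Psi}{y-x}=1-\frac{\log y-\log x}{y-x}
\leq 1-\frac{2}{x+y}\leq-\delta.
$$
Put $\Psi_*:=\Psi(t_*)$ and $\sigma:=(t-t_*)/N^{2/3}$. Integrating from $t_*$,
we get, for some constant $c>0$,
\begin{equation}\label{gauss}
\Psi(t)\leq\Psi_*-\tfrac12\delta\theta(t-t_*)^2\leq\Psi_*-c\sigma^2,
\qquad 0\leq t\leq b.
\end{equation}

{\it The lower bound for $\ud$.} Let $|t-t_0|=O(N^{2/3})$. In this range the
derivatives of $x$ and of $\log y$ are $O(1/N)$, so $x,y=1+O(\eta)$. By
(\ref{dPsi}) and (\ref{dS}), it follows that $\partial_t\Psi=O(\eta^2)$ and
$\partial_tS=O(\eta)$. Since $p/\theta=1+O(1/N)$, for $|\sigma|\leq 1$ we obtain
$$
\Psi(t)=\Psi_*+O(1),\qquad\bar\xi=r+O(N^{1/3}).
$$
For integers $t$ with $|\sigma|\leq 1$, formula (\ref{W}) and Lemma~\ref{local}
thus give $W_t\gtrsim e^{\Psi_*}/N$. By Lemma~\ref{elem}(i),
\begin{equation}\label{udlow}
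\ud\gtrsim W\gtrsim N^{-1/3}e^{\Psi_*}.
\end{equation}

{\it The upper bound for $\fd$.} By (\ref{W}),
$$
W_t\alpha_t=\omega_t\,e^{\Psi(t)}\,\Prob(G[U]\mbox{ is acyclic and }\xi=r).
$$
Let $|t-t_*|\leq N^{3/4}$. Then $t,u\asymp N$ and $\omega_t\asymp N^{-1/2}$.
The number of edges in $A\times U$ is binomial with variance of order $N$, and
it is independent of all the other edges. Conditioning on the other edges and
using Lemma~\ref{acyc}(ii), we bound the last probability by
$$
O(N^{-1/2})\cdot\big((1-pu)_++2u^{-1/3}\big)
\lesssim N^{-1/2}\,\eta\,(1+|\sigma|).
$$
For every other $t$, we have $W_t\leq e^{\Psi(t)}\leq\exp(\Psi_*-cN^{1/6})$ by
(\ref{gauss}). Hence (\ref{main}) and (\ref{gauss}) give
$$
\fd\lesssim\frac{\eta\,e^{\Psi_*}}{N}\sum_t(1+|\sigma|)e^{-c\sigma^2}
+Ne^{\Psi_*-cN^{1/6}}\lesssim N^{-2/3}e^{\Psi_*}.
$$
Together with (\ref{udlow}), this shows that
$\ud/\fd\gtrsim N^{1/3}\asymp m^{1/3}$.\qed
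\end{proof}

{\renewcommand{\thetheorem}{\ref{upper}}
\begin{theorem}
If $L$ has length $m$, its values lie in $\{a,2a\}$ and
$UD_n(L)\neq\emptyset$, then $|UD_n(L)|/|FD_n(L)|\leq c'm^{1/3}$ for an
absolute constant $c'$. The quotient is at most $12$ unless
$n^a/2<r_{2a}<16n^a$.
\end{theorem}
\addtocounter{theorem}{-1}}
\begin{proof}
All constants in this proof are absolute. By (\ref{main}), it is enough to
bound $W/\fd$. Put $\rho:=r/N$. By (\ref{M}), we have $r/M_t\leq 4\rho/(3b)$.
We distinguish three cases.

{\it Case 1: $\rho\leq 1/2$.} By Lemma~\ref{elem}(ii), every $\alpha_t$ is at
least $1/2$. So $W\leq 2\,\fd$.

{\it Case 2: $\rho\geq 16$.} Let $\mathcal{I}$ be the set of integers
$t\in[0,b]$ such that $u\leq b/(8\rho)$ or $t\leq\min(k,b/(8\rho))$. For
$t\in\mathcal{I}$, parts (ii) and (iii) of Lemma~\ref{elem} give
$\alpha_t+\beta_t\geq 1/3$. Hence $\sum_{t\in\mathcal{I}}W_t\leq 6\,\fd$ by
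(\ref{main}).

Let $t\notin\mathcal{I}$ and $s:=\min(t,u)\geq 1$. Since $W_0=\binom{Nb}{r}$,
we have
$$
\binom{M_t}{r}\leq\left(1-\frac{tu}{Nb}\right)^rW_0\leq e^{-\rho s/2}\,W_0.
$$
If $s>b/(8\rho)$, then $\binom bt\leq(eb/s)^s\leq(8e\rho)^s$. Otherwise
$s=t>k$, and
$$
\binom bt\left(\frac{(k+t)r}{M_t}\right)^t
\leq\left(\frac{eb}{t}\cdot 2t\cdot\frac{4\rho}{3b}\right)^t\leq(8e\rho)^s.
$$
In both cases Lemma~\ref{elem}(iv) gives
$W_t\leq(8e\rho\,e^{-\rho/2})^sW_0\leq 3^{-s}W_0$. Each $s$ comes from at most
two values of $t$, so $\sum_{t\notin\mathcal{I}}W_t\leq W_0$. As
$0\in\mathcal{I}$, we conclude that $W\leq 12\,\fd$.

{\it Case 3: $1/2<\rho<16$.} Now $b\leq N\leq 2m$, so it suffices to prove that
\begin{equation}\label{goal}
W\lesssim\fd/\eta,\qquad\mbox{where now }\eta:=b^{-1/3}.
\end{equation}
By Lemma~\ref{elem}(iv) and $\beta_0=1$, we have $W\leq 2^bW_0\leq 2^b\,\fd$.
We may therefore assume that $b$ is large. Note that $r/M_t<22/b$. Put
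$$
\tau:=\min(63b/64,\;r-N/2)>0.
$$
For integers $t>\tau$, Lemma~\ref{elem}(ii) gives $\alpha_t\geq 1/2$.

For real $t\in[0,\tau]$, we choose $\theta=\theta(t)$ so that $\bar\xi=r$. The
function $\bar\xi=pNu+tf$ has a positive derivative in $p$, and it runs from
$t<r$ to $M_t>r$. So $\theta(t)$ is well defined and smooth. From now on, $p$,
$\mu$, $\chi$, $x$ and $y$ are evaluated at $(t,\theta(t))$, and a prime denotes
the total derivative with respect to $t$. By (\ref{mean}), we have
$1/(2b)\leq p\leq 22/b$, so
$$
\theta\asymp 1/b,\qquad x\asymp 1,\qquad y=O(1).
$$
At $t=\tau$ we have $pu\leq 22/64$ or, by (\ref{mean}), $pNu\leq r-\tau=N/2$.
Hence $x(\tau)\leq 0.6$. Put $\psi(t):=\Psi(t,\theta(t))$. By (\ref{dPsi}),
(\ref{W}) and Lemma~\ref{local},
\begin{equation}\label{psi}
\psi'=h(y)-h(x),\qquad
W_t\asymp\frac{e^{\psi(t)}}{\sqrt{Nt}}
\quad\mbox{for integers }1\leq t\leq\tau.
\end{equation}

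\begin{lemma}\label{mono}
On $(0,\tau]$ the derivative $x'$ is negative and $|x'|\asymp 1/b$. At the
points where $x\geq 2/3$, we also have $0<y'\lesssim 1/b+(1-y)_+/t$.
\end{lemma}
\begin{proof}[of Lemma~\ref{mono}]
Let $\ell:=\theta'/\theta$. We differentiate the identity $S=r\theta/p$. The
derivative of $\theta/p$ with respect to $\theta$ is bounded, so (\ref{dS})
gives
$$
V\ell=x-1-\chi(y-1),\qquad\mbox{where }V=Nx+\chi(k+t)y+O(N/b)\asymp N.
$$
In particular, $\ell=O(1/N)$. Since $Nx/u=\mu+x$, we obtain
$$
V\left(\frac1u-\ell\right)\geq\mu+1-\chi-O(N/b^2)\gtrsim\frac Nb.
$$
Here we used (\ref{mu}) and $\max(1,\mu)\gtrsim\mu+x=\theta N$. The first claim
follows, because $x'=-x(1/u-\ell)$.

If $x\geq 2/3$, then $N\geq k+t$ implies
$$
V\left(\ell+\frac{1}{k+t}\right)
=x-1+\chi+\frac{N}{k+t}\big(x+O(1/b)\big)>0.
$$
By (\ref{dy}), it follows that
$$
\frac{y'}{y}=\frac{k}{t(k+t)}+\chi\left(\ell+\frac{1}{k+t}\right)>0.
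$$
The first summand is at most $(1-y)/t+\theta$ by (\ref{y}). The second is at
most $|\ell|+\theta$, as $\chi<\min(1,\mu)$.\qed
\end{proof}

Call $t$ {\it exceptional} if $t\leq\tau$, $x>1-\eta$ and $y>1-\eta$. For every
integer $t$ which is not exceptional, we have $\alpha_t+\beta_t\geq\eta/2$. For
$t\leq\tau$ this follows from Lemma~\ref{local}, and for $t>\tau$ it was shown
above. By (\ref{main}),
\begin{equation}\label{good}
\sum_{t\text{ not exceptional}}W_t\leq 4\,\fd/\eta.
\end{equation}

We may thus assume that exceptional points exist. Since $y(0)=0$ and
$x(\tau)\leq 0.6$, Lemma~\ref{mono} shows that they form an interval
$(t_1,t_2)$, where $y(t_1)=x(t_2)=1-\eta$. Put $J:=\lfloor b^{2/3}\rfloor$, so
that
$$
\eta/J\asymp 1/b,\qquad\eta/b\asymp J^{-2},\qquad b^2\asymp J^3.
$$
As $|x'|=O(1/b)$, the interval $[0,t_2+2J]$ lies in $[0,\tau]$, and $x\geq 2/3$
on it. Let $t_3:=\max(t_1,2J)$. We estimate separately the terms with
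$t\leq t_3$ and those with $t_3<t<t_2$.

{\it The terms with $t\leq t_3$.} We claim that
\begin{equation}\label{small}
\sum_{t\leq t_3}W_t\lesssim\fd/\eta.
\end{equation}
If $t_1\geq 2J$, this follows from (\ref{good}). So let $t_1<2J$. In view of
(\ref{good}), we only need to bound the terms with $t_1<t\leq 2J$.

By (\ref{y}), we have $k/(k+t_1)\leq\eta+\theta t_1=O(\eta)$, so
$k=O(\eta t_1)$. Consequently $t_1\gtrsim b^{1/3}$, $k^3=O(b)$ and
$k^2=O(t_1)$. Let $q:=\lceil\varepsilon k^2\rceil$, where
$\varepsilon\leq 1/2$ is a positive absolute constant. If $\varepsilon$ is small
enough and $b$ is large, then $2q\leq t_1$ and $44q/b\leq 1/(8k)$. Also
$k+2q\leq 4k^2$. Hence Lemma~\ref{elem}(iii) gives $\beta_t\geq 1/(8k)$ for
$q\leq t\leq 2q$. Let $\psi_0$ be the minimum of $\psi$ on $[q,2q]$. By
(\ref{main}) and (\ref{psi}),
$$
\fd\gtrsim q\cdot\frac1k\cdot\frac{e^{\psi_0}}{\sqrt{Nq}}
\gtrsim\frac{e^{\psi_0}}{\sqrt N}.
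$$
On $[q,2J]$, the inequalities (\ref{y}) show that
$y\geq\varepsilon/(1+\varepsilon)$ and $|y-1|\leq k/t+\theta t$. Therefore
$$
\psi'\leq h(y)\lesssim\frac{k^2}{t^2}+\frac{t^2}{b^2}.
$$
The integral of the right side over $[q,2J]$ is $O(1)$. Thus
$\psi(t)\leq\psi_0+O(1)$ for $t_1<t\leq 2J$, and
$$
\sum_{t_1<t\leq 2J}W_t\lesssim\frac{e^{\psi_0}}{\sqrt N}\sum_{t=1}^{2J}t^{-1/2}
\lesssim\sqrt J\,\fd\leq\fd/\eta.
$$
This proves (\ref{small}).

{\it The terms with $t_3<t<t_2$.} Suppose that $t_3<t_2$, and consider the
interval $[t_3-J,t_2+J]$, on which $t\geq J$. By Lemma~\ref{mono}, the function
$g:=\eta+(1-y)_+$ is non-increasing there and satisfies $|g'|\lesssim g/J$
except at one point at most. Since $g(t_3)\leq 2\eta$, we get $g=O(\eta)$ on the
whole interval. So on this interval
$$
y\geq 1-O(\eta),\qquad 0<y'\lesssim 1/b,\qquad
x\geq 1+c_1\frac{(t_2-t)_+}{b}-O(\eta),
$$
where $c_1>0$ is a constant. Put $\varphi(t):=\psi(t)-\frac12\log t$, so that
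$W_t\asymp N^{-1/2}e^{\varphi(t)}$. For some constant $c_2>0$, we obtain
\begin{equation}\label{convex}
\varphi''\geq\psi''=\frac{y-1}{y}\,y'+\frac{x-1}{x}\,|x'|
\geq\frac{1}{J^2}\left(c_2\,\frac{(t_2-t)_+}{J}-O(1)\right).
\end{equation}

Take an integer $t_-\in(t_3-J,t_3]$, and let $t_+=t_-+jJ$ be the integer in
$[t_2,t_2+J)$ congruent to it modulo $J$. On $[t_-,t_+]$, the function $\varphi$
equals its linear interpolation between the endpoints minus
$$
\int_{t_-}^{t_+}\Gamma(t,z)\,\varphi''(z)\,dz,\qquad
\Gamma(t,z):=\frac{(\min(t,z)-t_-)(t_+-\max(t,z))}{t_+-t_-}.
$$
Here $0\leq\Gamma(t,z)\leq t_+-z$ and $\int\Gamma(t,z)\,dz=(t-t_-)(t_+-t)/2$.
By (\ref{convex}), we have $\varphi''\geq J^{-2}$ outside an interval of length
$O(J)$ which ends at $t_+$. On that interval, $\varphi''\geq-O(J^{-2})$ and
$\Gamma=O(J)$. Hence
$$
\varphi(t_-+iJ)\leq\max(\varphi(t_-),\varphi(t_+))-\frac{i(j-i)}{2}+O(1),
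\qquad 0<i<j.
$$
Since $\sum_{0<i<j}e^{-i(j-i)/2}=O(1)$, it follows that
$\sum_{0<i<j}W_{t_-+iJ}\lesssim W_{t_-}+W_{t_+}$. Summing over the $J$ choices
of $t_-$, we obtain
$$
\sum_{t_3<t<t_2}W_t\lesssim\sum_{t\leq t_3}W_t+\sum_{t\geq t_2}W_t
\lesssim\fd/\eta
$$
by (\ref{small}) and (\ref{good}). This estimate, (\ref{small}) and
(\ref{good}) together cover all values of $t$. So (\ref{goal}) holds, and
Theorem~\ref{upper} is proved.\qed
\end{proof}

\begin{thebibliography}{9}

\bibitem{BCG} C. Bordenave, D. Chafa\"\i, D. Garc\'\i a-Zelada, Convergence of
the spectral radius of a random matrix through its characteristic polynomial,
Probab. Theory Related Fields 182 (2022) 1163--1181.

\bibitem{D} S. Dovgal, \'E. de Panafieu, D. Ralaivaosaona, V. Rasendrahasina,
S. Wagner, The birth of the strong components, arXiv:2009.12127.

\bibitem{Lo} M. Lothaire, Algebraic Combinatorics on Words, Cambridge
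University Press, 2002.

\bibitem{Mc} B. McMillan, Two inequalities implied by unique decipherability,
IRE Trans. Inform. Theory 2 (1956) 115--116.

\bibitem{SP} A. A. Sardinas, G. W. Patterson, A necessary and sufficient
condition for the unique decomposition of coded messages, Convention Record of
the I.R.E., Part 8 (1953) 104--108.

\bibitem{Sch} M.-P. Sch\"utzenberger, On a question concerning certain free
submonoids, J. Combin. Theory 1 (1966) 437--442.

\bibitem{W1} A. Woryna, On the set of uniquely decodable codes with a given
sequence of code word lengths, Discrete Math. 340 (2017) 51--57,
arXiv:1608.08381.

\bibitem{W2} A. Woryna, On the ratio of prefix codes to all uniquely decodable
codes with a given length distribution, arXiv:1804.02531.

\bibitem{W3} A. Woryna, On the proportion of prefix codes in the set of
three-element codes, arXiv:2005.00301.

\end{thebibliography}
\end{document}
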